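\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}^+}

\title{\LARGE \bf A short proof of the probabilistic invariance guarantee for discrete-time black-box systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main guarantee of Wang and Jungers for a discrete-time system with Borel dynamics and a compact constraint set. Draw $N$ initial states independently from one distribution, and take the largest finite exit time as a horizon. With probability at least $1-(1-\epsilon)^N$, the states that are safe up to this horizon but lie outside the maximal invariant set have measure less than $\epsilon$. We prove this from a single set inclusion, with no case distinction, critical horizon, quantile or scenario theorem. The same argument and a two-line distance comparison give their guarantee for inner and outer approximations built from fixed reference data. Here continuity of the dynamics is not needed, and the sum of the two approximation errors is bounded. The tail bound itself is classical; the contribution is the shorter derivation.
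\end{abstract}

\section{Introduction}
The maximal invariant set of a constrained system consists of the initial states from which the constraints are never violated. It is a basic object in safety analysis \cite{Bla99}, and it can be obtained by a set iteration when a model is available \cite{GT91}.

For systems that can only be simulated, Wang and Jungers \cite{WJ19} stop this iteration at the last time a sampled trajectory makes its first exit from the constraint set. Their main result \cite[Theorem 2]{WJ19} states that the set obtained from $N$ trajectories is within measure $\epsilon$ of the maximal invariant set, except with probability at most $(1-\epsilon)^N$. A second guarantee \cite[Theorem 4]{WJ19} concerns explicit approximations of this set. Later work on sampling-based invariance includes \cite{WJ20,WCOR21,DMAKT26}. Our comparisons and theorem numbers refer to \cite{WJ19}.

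The quantity $(1-\epsilon)^N$ is the classical tail bound for the mass above a sample maximum. It goes back to the tolerance limits of Wilks \cite{W42} and was brought to robust control in \cite{KT96,TBD97}. The usual direct proofs first locate a threshold that separates success from failure. This is a last bad horizon in \cite{WJ19}, and a quantile approached from the left in the treatment of discontinuous distributions in \cite{CZ98}. Bounds of this type also follow from the scenario approach \cite{C10} and its recent extensions \cite{C26a,C26b}, which are far more general and have longer proofs.

In this paper, no threshold is located. A sample on which the method fails must avoid one of a decreasing family of sets of measure at least $\epsilon$. The events of avoiding these sets are nested, so a bound valid for each of them is valid for their union. This is the entire proof of the main result. We then apply the same argument to the errors of the explicit approximations, for fixed reference data and an independent test sample. This removes the scenario theorem, the set calculus of \cite[Lemma 2]{WJ19} and the continuity assumption from the second guarantee.

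Both ingredients are familiar. Covering failure by the events that the sample avoids a large error set is the argument of \cite{BEHW87}, and of \cite[Theorem 1]{WJ19}, where it is followed by a union bound. Passing to an increasing union is a standard way to prove the validity of $p$-values for discontinuous distributions. We claim only the simplification obtained by combining them here.

Section \ref{sec:pre} describes the setting. The main guarantee is proved in Section \ref{sec:main}, and the explicit approximations are treated in Section \ref{sec:id}. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

We write $\ZZ$ for $\{0,1,2,\dots\}$, $A^N$ for the $N$-fold Cartesian power of a set $A$, and $A+B$ for the Minkowski sum. The closed unit ball of a norm $\|\cdot\|$ on $\mathbb{R}^n$ is $\mathcal{B}_n$. Sample sizes are positive integers.

\section{Preliminaries}\label{sec:pre}
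Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be Borel measurable, and let $\phi(t,x)$ be the solution of
\begin{align}
x(t+1)=f(x(t)),\quad t\in\ZZ,
\end{align}
that starts at $x$. Given a compact constraint set $X\subseteq\mathbb{R}^n$, define the Borel sets
\begin{align}
O_k&:=\{x\in X:\phi(t,x)\in X \text{ for } 0\le t\le k\},\\
O_\infty&:=\{x\in X:\phi(t,x)\in X \text{ for all } t\in\ZZ\}.
\end{align}
The sets $O_k$ decrease with $k$ and contain $O_\infty$. When nonempty, $O_\infty$ is the maximal invariant set, that is, the largest $Z\subseteq X$ with $f(Z)\subseteq Z$.

Let $\PP$ be any Borel probability measure on $X$; in \cite{WJ19} it is the uniform one. A sample $\omega_N=(x_1,\dots,x_N)$ has the product law $\PP^N$. We use two facts about measures.
\begin{itemize}
\item[(a)] For a Borel set $E\subseteq X$, the event $(X\setminus E)^N$ that the sample avoids $E$ has probability $(1-\PP(E))^N$.
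\item[(b)] If a finite or infinite sequence of events is increasing, and each has probability at most $c\ge 0$, then their union has probability at most $c$.
\end{itemize}
Fact (a) is the defining property of $\PP^N$. Fact (b) is countable additivity, applied to the differences of consecutive events.

\section{Main results}\label{sec:main}
Two rules for choosing a horizon from data are considered in \cite{WJ19}. We recall the first one for comparison only. The proof for the second one does not depend on it.

\subsection{Almost-invariant sets}
The following notion was adapted in \cite{WJ19} from \cite{DJ99}.

\begin{definition}
A Borel set $Z\subseteq X$ is $\epsilon$ almost-invariant if $\PP(\{x\in Z:f(x)\notin Z\})\le\epsilon$.
\end{definition}

A point of $O_k$ is mapped outside $O_k$ exactly when it lies in the layer $L_k:=O_k\setminus O_{k+1}$. Thus $O_k$ is $\epsilon$ almost-invariant if and only if $S(k):=\PP(L_k)$ is at most $\epsilon$.

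\subsection{Verification by the first empty layer}
Let $\bar t(\omega_N)$ be the first $k$ for which $L_k$ contains no sampled point. It exists because the layers are disjoint.

\begin{theorem}[\cite{WJ19}]\label{thm:layer}
For every $\epsilon\in(0,1]$,
\begin{align}
\PP^N\big(S(\bar t(\omega_N))\ge\epsilon\big)\le\frac1\epsilon(1-\epsilon)^N.
\end{align}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:layer}} (as in \cite{WJ19}):
The event is contained in the union of the sets $(X\setminus L_k)^N$ with $\PP(L_k)\ge\epsilon$. There are at most $1/\epsilon$ such $k$, and (a) applies to each. $\Box$

\subsection{The improved bound}
For $x\in X\setminus O_\infty$, let $t^*(x)$ be the first $t$ with $\phi(t,x)\notin X$, and put $t^*(x):=0$ on $O_\infty$. The second rule uses the horizon
\begin{align}
t^*(\omega_N):=\max_{1\le i\le N}t^*(x_i).
\end{align}
This is an integer-valued Borel function of the sample, so the events below are measurable.

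\begin{theorem}[\cite{WJ19}]\label{thm:main}
Let $f$ be Borel measurable and let $\omega_N$ have law $\PP^N$. For every $\epsilon\in(0,1]$,
\begin{align}
\PP^N\big(S(t^*(\omega_N))\ge\epsilon\big)
&\le\PP^N\big(\PP(O_{t^*(\omega_N)}\setminus O_\infty)\ge\epsilon\big)\nonumber\\
&\le(1-\epsilon)^N.\label{eq:main}
\end{align}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:main}}:
Let $E_k:=O_k\setminus O_\infty=\{x\in X:t^*(x)>k\}$. The first inequality holds since $L_k\subseteq E_k$. The sample avoids $E_{t^*(\omega_N)}$, so
\begin{align}\label{eq:incl}
\big\{\PP(E_{t^*(\omega_N)})\ge\epsilon\big\}
\subseteq\bigcup_{k:\,\PP(E_k)\ge\epsilon}(X\setminus E_k)^N.
\end{align}
The events on the right increase with $k$, and each has probability at most $(1-\epsilon)^N$ by (a). By (b), so does their union. $\Box$

In particular, for $\epsilon,\beta\in(0,1)$ and $N\ge\ln\beta/\ln(1-\epsilon)$, the set $O_{t^*(\omega_N)}$ is $\epsilon$ almost-invariant with probability at least $1-\beta$.

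The proof in \cite{WJ19} is also elementary, but it takes three steps that are absent here:
\begin{enumerate}
\item It separates two cases, according to whether some $k$ has $\PP(E_k)\ge\epsilon$.
\item It uses the convergence of the sets $O_k$ to obtain a last such index $k'$.
\item It characterizes success by two equivalences, first as $t^*(\omega_N)>k'$ and then as the sample meeting $E_{k'}$.
\end{enumerate}
In (\ref{eq:incl}), it does not matter whether the index set is empty, finite or infinite, and one inclusion suffices. Each proof uses countable additivity once, in step 2 there and in (b) here. The inclusion also explains why the factor $1/\epsilon$ of Theorem \ref{thm:layer} disappears: the sets $L_k$ are disjoint, whereas the sets $E_k$ are nested.

\section{Invariant set identification}\label{sec:id}
The second phase of \cite{WJ19} describes $O:=O_{t^*(\omega_N)}$ through distances to reference points. In this section $O$ is fixed, and it may be any Borel subset of $X$. In particular, $f$ need not be continuous. The reference data are fixed finite sets $\bar\omega^I\subseteq O$ and $\bar\omega^O\subseteq X\setminus O$. Both are nonempty, as is implicit in \cite{WJ19}, so that the distances
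\begin{align}
h^I(x):=\min_{y\in\bar\omega^I}\|x-y\|,\quad
h^O(x):=\min_{y\in\bar\omega^O}\|x-y\|
\end{align}
are defined. Let $h$ equal $h^I$ on $O$ and $h^O$ on $X\setminus O$.

\subsection{Inner and outer approximations}
For $r\in\mathbb{R}$, put
\begin{align}
\Pi(r):=\{x\in X:h^I(x)-h^O(x)\le r\}.
\end{align}
For $\delta\ge0$, the candidate inner and outer approximations of $O$ are $\Pi(-\delta)$ and $\Pi(\delta)$. We collect the errors of both in the Borel set
\begin{align}
D_\delta:=\big(O\setminus\Pi(\delta)\big)\cup\big(\Pi(-\delta)\setminus O\big),
\end{align}
which decreases as $\delta$ grows. All the geometry we need is in the next lemma.

\begin{lemma}\label{lem:dist}
If $\delta\ge0$ and $x\in D_\delta$, then $h(x)>\delta$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:dist}}:
On $O\setminus\Pi(\delta)$ we have $h=h^I>\delta+h^O\ge\delta$. On $\Pi(-\delta)\setminus O$ we have $h=h^O\ge\delta+h^I>\delta$, because $h^I$ vanishes only on $\bar\omega^I\subseteq O$. $\Box$

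\begin{theorem}[\cite{WJ19}]\label{thm:cover}
If $\delta>0$ satisfies $O\subseteq\bar\omega^I+\delta\mathcal{B}_n$ and $X\setminus O\subseteq\bar\omega^O+\delta\mathcal{B}_n$, then $\Pi(-\delta)\subseteq O\subseteq\Pi(\delta)$.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:cover}}:
The hypothesis says that $h\le\delta$ on $X$, so $D_\delta$ is empty by Lemma \ref{lem:dist}. $\Box$

\subsection{Sampling the bound}
Draw a fresh test sample $\tilde\omega=(\tilde x_1,\dots,\tilde x_{N_\delta})$ with law $\PP^{N_\delta}$. The scenario program of \cite{WJ19} asks for the least $\delta\ge0$ with $h\le\delta$ on this sample. Its solution is
\begin{align}
\delta^*:=\max_{1\le i\le N_\delta}h(\tilde x_i).
\end{align}

\begin{theorem}\label{thm:id}
Fix $O$, $\bar\omega^I$ and $\bar\omega^O$ as above. For every $\tilde\epsilon\in(0,1]$,
\begin{align}\label{eq:joint}
\PP^{N_\delta}\big(\PP(D_{\delta^*})\ge\tilde\epsilon\big)\le(1-\tilde\epsilon)^{N_\delta}.
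\end{align}
In particular, with probability at least $1-(1-\tilde\epsilon)^{N_\delta}$,
\begin{align}
\PP\big(O\cup\Pi(-\delta^*)\big)-\tilde\epsilon&\le\PP(O)\nonumber\\
&\le\PP\big(O\cap\Pi(\delta^*)\big)+\tilde\epsilon.\label{eq:two}
\end{align}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:id}}:
The event in (\ref{eq:joint}) is measurable, since $\delta^*$ is Borel and $\PP(D_\delta)$ is monotone in $\delta$. Let $K:=\{\delta\ge0:\PP(D_\delta)\ge\tilde\epsilon\}$. By Lemma \ref{lem:dist}, the test sample avoids $D_{\delta^*}$, so
\begin{align}\label{eq:incl2}
\big\{\PP(D_{\delta^*})\ge\tilde\epsilon\big\}\subseteq\bigcup_{\delta\in K}(X\setminus D_\delta)^{N_\delta}.
\end{align}
The events on the right increase with $\delta$. Every nonempty set of reals contains a nondecreasing sequence that reaches or exceeds each of its elements, so the union may be taken along a sequence. Now (a) and (b) give (\ref{eq:joint}). Finally, $\PP(D_{\delta^*})$ is the sum of the nonnegative numbers $\PP(O)-\PP(O\cap\Pi(\delta^*))$ and $\PP(O\cup\Pi(-\delta^*))-\PP(O)$, which gives (\ref{eq:two}). $\Box$

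Statement (\ref{eq:two}) is \cite[Theorem 4]{WJ19}; for $\tilde\epsilon>1$ it holds for every sample. As in that theorem, the guarantee concerns one test of a given reference set.

The proof bounds the whole union in (\ref{eq:incl2}). With the same confidence, therefore, $\PP(D_\delta)<\tilde\epsilon$ for every $\delta\ge 0$ at which no test point lies in $D_\delta$, even if $\delta<\delta^*$. Tuning a nested family on its observed errors in this way is the idea of probabilistic scaling \cite{MMLAD21,CADM23}.

\section{Examples}\label{sec:ex}
Both examples use $f(x)=3\min\{x,1-x\}$, with $X=[0,1]$ and $\PP$ uniform.

\begin{example}
The set $O_k$ is the $k$th stage in the construction of the middle-thirds Cantor set $O_\infty$, so $\PP(E_k)=(2/3)^k$. Take $\epsilon=(2/3)^m$ with $m\ge1$. Then $\PP(E_{t^*(\omega_N)})\ge\epsilon$ exactly when $t^*(\omega_N)\le m$, that is, when the sample avoids $E_m$. Hence the second inequality in (\ref{eq:main}) is an equality.
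\end{example}

\begin{example}
Take $O=O_1=[0,\frac13]\cup[\frac23,1]$, $\bar\omega^I=\{0\}$ and $\bar\omega^O=\{\frac12\}$. With the usual distance, $h^I(x)-h^O(x)=\min\{2x-\frac12,\frac12\}$ on $X$. Thus $D_\delta$ contains $[\frac23,1]$ for $\delta<\frac12$ and is empty for $\delta\ge\frac12$. For $\tilde\epsilon=\frac13$ we get $K=[0,\frac12)$. A last bad parameter, analogous to the index $k'$ of \cite{WJ19}, therefore need not exist in the second phase. The nested union treats both phases alike.
\end{example}

\section{Conclusions}\label{sec:con}
For Borel dynamics and independent, identically distributed initial states, the main guarantee of Wang and Jungers follows from the inclusion (\ref{eq:incl}) and two basic properties of measures. For fixed reference data, their identification guarantee follows from the same argument and Lemma \ref{lem:dist}. Neither proof needs a result from scenario optimization or order statistics.

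\end{document}
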